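# Factorial Convergence in Electric Vehicle Smart Charging with Polyhedral Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how fast broadcast prices can steer a fleet of electric vehicles to an aggregative equilibrium, if the guarantee must hold for every population size. The price model is affine, the costs are quadratic and uniformly strongly convex, the number $n\ge2$ of charging intervals is fixed, and the controller observes only the exact average response. Exponential convergence is known in this setup. For isotropic quadratic terms and polyhedral constraints with a common matrix that includes rate and energy bounds, we prove that the optimal worst-case error after $t$ broadcasts is $t^{-(1+o(1))t}$. Equivalently, accuracy $\varepsilon$ takes $(1+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ broadcasts. The same order is optimal for general quadratic terms and polytopes with a bounded number of inequalities. For general convex constraints, no deterministic control is faster than exponential, already with four vehicles.

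## 1 Introduction

A standard way to coordinate plug-in electric vehicles (PEVs) is to broadcast a price, measure the average of the optimal charging schedules, and update the price [2, 3]. Grammatico [1] studies this scheme for heterogeneous quadratic costs and convex constraints, and obtains exponential convergence at a rate that does not depend on the population size $N$.

We ask whether exponential convergence is the *best possible* guarantee that is independent of $N$. Plug-in times, deadlines and capacity limits are linear constraints, so each vehicle has a piecewise affine response. A controller might hope to identify the right piece and then solve a linear equation. However, the number of pieces of the average response is unbounded as $N$ grows, and the pieces may accumulate at the equilibrium.

The results that we know leave this question open. The equilibrium minimizes a smooth, strongly convex function. For that class the optimal number of queries grows like $\ln(1/\varepsilon)$, in high dimension [4], in dimension one [5], and, by recent matching bounds, in every dimension [6]. Semismooth Newton methods converge superlinearly [7], also with reused Jacobians under additional conditions [8], but these statements are asymptotic for a fixed instance. The global rate in [8] is exponential. Explicit quasi-Newton rates of the form $(C/t)^{t/2}$ rest on a Lipschitz-type condition on the Hessian [9, 10], which can fail for a single vehicle.

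Our main contribution is the optimal population-independent rate. With

$$\Lambda(\varepsilon):=\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)},$$

the optimal number of broadcasts for deterministic control is as follows, as $\varepsilon\to0$ with the horizon, the price model and the curvature bound fixed.

| Quadratic term | Charging constraints | Broadcasts |
|---|---|---|
| isotropic | polytopes with a common matrix, including rate and energy bounds | $(1+o(1))\Lambda(\varepsilon)$ |
| general | polytopes with $m$ inequalities, $m\ge 2n+2$ fixed | $\Theta(\Lambda(\varepsilon))$ |
| general | compact convex sets | $\Theta(\ln(1/\varepsilon))$ |

The first row covers the vehicle model simulated in [1, Sect. 6.4]. Its leading constant is independent of the horizon and of the price elasticity, and randomization does not improve it.

The speed-up has a simple source. Along a ray from the equilibrium, each response has a bounded number of kinks and enters the average with weight $1/N$. The total weight of the kinks is therefore bounded, and the average response is almost linear at most scales. Our controller deliberately aims *beside* the equilibrium, so that its prices stay near one such ray and one measured Jacobian serves for many broadcasts.

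Several ingredients are classical. Faster-than-bisection search for convex functions of one variable appears in Gross and Johnson [11], and a logarithm over a double logarithm appears in Radzik's analysis of the discrete Newton method [12]. Near-linearity at most scales is the principle of quantitative differentiation [13]. Our update combines Jacobian reuse [14, 8] with path following [15], and our lower bounds use resisting oracles and nested intervals [16, 6].

Section 2 states the problem. Section 3 gives the control law and its rate, and Sect. 4 gives the lower bounds. Section 5 derives polynomial constants for the basic vehicle model. Sections 6 and 7 conclude and discuss joint constraints. The proofs are in the Appendix.

**Basic Notation**

$\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $e_j$ is the $j$th coordinate vector, and $\mathbf 1_S$ is the indicator vector of $S$. We write $x_+:=\max\{x,0\}$, and $\operatorname{clip}(x,\alpha,\alpha')$ for the projection of $x$ onto $[\alpha,\alpha']$.

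## 2 Semi-decentralized Smart Charging and Its Broadcast Complexity

### 2.1 Problem Statement

We adopt the model of [1], with $N$ agents and $n\ge2$ charging intervals. Agent $i$ responds to a price $\rho\in\mathbb R^n$ with

$$u^i(\rho):=\arg\min_{y\in\mathcal U^i}\ \tfrac12y^\top Q^iy+(c^i+\rho)^\top y .$$

**Standing Assumption 1** *Compactness, convexity.* Each $\mathcal U^i\subseteq[-2,2]^n$ is nonempty, compact and convex. □

**Standing Assumption 2** *Uniform strong convexity.* Each $Q^i$ is symmetric, and $Q^i\succeq qI$ for a common $q>0$. □

The box only fixes the unit of energy. The aggregation and pricing mappings are

$$\mathcal A:=\frac1N\sum_{i=1}^Nu^i,\qquad \mathcal P(y):=\rho^\circ+ay,$$

where $a>0$, and $\rho^\circ$ accounts for the non-PEV demand and the constant price term. We define the residual $F:=\mathrm{Id}-\mathcal P\circ\mathcal A$ and the coupling strength $\kappa:=a/q$. Note that $\|F(\rho^\circ)\|\le2a\sqrt n$.

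**Lemma 1** Each mapping $-au^i$ is monotone and $\kappa$-Lipschitz, and $F$ has a unique zero $\bar\rho$. For all $L\ge1+\kappa$ and $x\in\mathbb R^n$,

$$\|x-\bar\rho\|\le\|F(x)\|\le L\|x-\bar\rho\|,\tag{1}$$

$$\|x-F(x)/L-\bar\rho\|\le(1-1/L)\|x-\bar\rho\|.\tag{2}$$

□

Inequality (2) is the exponential convergence of the Krasnoselskij iteration. We prove it directly because we need the Lipschitz constant $1/q$ for $u^i$, rather than the ratio of curvature bounds stated in [1, Lemma 6.1].

**Definition 1** *Control laws.* In round $t=0,1,\dots$, a control law broadcasts a price $\rho(t)$ and observes $\mathcal A(\rho(t))$ exactly. The price may depend arbitrarily on the earlier observations, on $\mathcal P$, on $q$ and on the class of fleets considered.

For a class $\mathsf X$, let $T(\mathsf X,N,\varepsilon)$ be the least $t$ for which some deterministic law ensures $\|\rho(t)-\bar\rho\|\le\varepsilon$ for all fleets in $\mathsf X$ of size $N$. We write $T(\mathsf X,\varepsilon)$ when one law must serve all sizes. □

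We consider four classes of fleets. In all of them the vectors $c^i$ are arbitrary and private.

- $\mathsf E$: $Q^i=q^iI$ and $\mathcal U^i=\{y\mid l^i\le y\le h^i,\ \mathbf 1^\top y=\gamma^i\}$.
- $\mathsf S_G$: $Q^i=q^iI$ and $\mathcal U^i=\{y\mid Gy\le h^i\}$. The matrix $G$ is common and known, and its rows include $\pm e_j^\top$ and $\pm\mathbf 1^\top$.
- $\mathsf P_m$: $Q^i$ is arbitrary and $\mathcal U^i$ is given by $m$ private linear inequalities, with $m\ge2n+2$.
- $\mathsf C$: all fleets that satisfy the standing assumptions.

Each class contains $\mathsf E$. Further rows of $G$ can express state-of-charge bounds for lossless batteries and ramp limits.

### 2.2 On the Pieces of the Optimal Responses

**Definition 2** A fleet is *$M$-piecewise affine* if, for each agent $i$, there is a finite family of closed polyhedra, called *pieces*, such that $u^i$ is affine on each piece and every line in $\mathbb R^n$ is covered by at most $M$ pieces. Let $\Omega^i$ be the set of unit normals of the inequalities that define these pieces.

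Given a unit vector $v$ and $\theta>0$, agent $i$ is *transversal* if $|\omega^\top v|\ge4\theta$ for all $\omega\in\Omega^i$. We denote by $\beta(v,\theta)$ the fraction of agents that are not transversal. □

The next lemma is the usual decomposition of a parametric quadratic program into critical regions [17].

**Lemma 2** Fleets in $\mathsf P_m$ are $2^m$-piecewise affine, with $|\Omega^i|\le m2^m$. For $\mathsf S_G$, there exist $M$, a unit vector $v$ and $\theta\in(0,1/\sqrt n]$, depending only on $G$, such that every fleet is $M$-piecewise affine with $\beta(v,\theta)=0$. □

## 3 Factorial Convergence of Smart Charging Control

Our control law has four parameters: a bound $L\ge1+\kappa$, a unit vector $v$, an aperture $\theta\in(0,1/\sqrt n]$ and a target contraction $\delta\in[0,1/2]$. We complete $v$ to an orthonormal basis $v,v_2,\dots,v_n$ and set

$$\tau:=\frac{\theta}{96L^2},\qquad p:=\Big\lceil L\ln\frac1{\theta\tau}\Big\rceil,\qquad W:=p+n+2 .$$

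---

**Algorithm 1** Radial control of the optimal charging strategies

Initialization: $x\leftarrow\rho(0)$. Repeat the following *epoch*.

1. *Centering.* Set $r:=\tau\|F(x)\|$ and $r_k:=\delta^kr$, with $r_0:=r$. Then apply $x\leftarrow x-F(x)/L$ a total of $p$ times.

2. *Probing.* Set $y_0:=x+rv$ and measure the matrix $B$ defined by
$$Bv=\frac{F(y_0+rv)-F(y_0)}r,\qquad Bv_j=\frac{F(y_0+\theta rv_j)-F(y_0)}{\theta r}.$$
If $B$ has a singular value below $1/2$, go to Step 4.

3. *Descent.* For $k=1,2,\dots$, broadcast
$$y_k:=y_{k-1}-B^{-1}F(y_{k-1})+r_kv .\tag{3}$$
The round is *accepted* if $\|F(y_k)\|\le2Lr_k$. At the first rejection, go to Step 4.

4. *Restart.* Let $x$ be a price with least residual norm among all the $y_0,y_1,\dots$ of this epoch. The epoch is now *completed*.

As soon as a zero residual is observed, stop and broadcast that price forever.

---

Each value of $F$ costs one round. Step 1 takes $p$ rounds and Step 2 takes $n+1$, so an epoch has at most $W$ rounds besides its accepted ones.

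**Proposition 1** Consider an $M$-piecewise affine fleet, and let $K:=33WLM/\theta$.

(i) If $\delta>0$ and $\beta(v,\theta)\le\delta/(16L\sqrt n)$, then Algorithm 1 completes at most $32LM/(\theta\delta)$ epochs, and for all $t$,

$$\|\rho(t)-\bar\rho\|\le\delta^{\,t-K/\delta}\,\|F(\rho(0))\| .\tag{4}$$

(ii) If $\delta=0$ and $\beta(v,\theta)=0$, then $\rho(t)=\bar\rho$ for all $t\ge KN$. □

Thus any contraction factor $\delta$ is available after a delay that does not depend on $N$. Balancing the two gives our main upper bound.

**Theorem 1** (Factorial convergence) There are constants $K$, $C$ and $t_0$, depending only on $G$ and $\kappa$, such that the following hold for all fleets in $\mathsf S_G$, of any size $N$, and all $\rho(0)$.

(i) Given $t\ge3$ with $K\ln t\le t/2$, Algorithm 1 with suitable parameters ensures

$$\|\rho(t)-\bar\rho\|\le\Big(\frac{eK\ln t}{t}\Big)^t\|F(\rho(0))\| .$$

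(ii) A single deterministic law, which uses only $G$ and $\mathcal P$, ensures for all $t\ge t_0$ that

$$\|\rho(t)-\bar\rho\|\le e^{-t\ln t+Ct\ln\ln t}\,\|F(\rho(0))\| .$$

(iii) Algorithm 1 with $\delta=0$, and the other parameters as in (i), reaches $\bar\rho$ within $KN$ rounds. □

*Remark 1* Like the Mann iteration in [1, Remark 6.4], the law in (ii) needs no cost parameters, no individual bounds and no population size. □

In $\mathsf P_m$ the kinks may have any orientation, so no direction is transversal to all fleets. By Proposition 1, it is enough to be transversal to most agents.

**Theorem 2** (General polytopes) For fixed $n$, $m$, $a$ and $q$,

$$T(\mathsf P_m,\varepsilon)\le(3+o(1))\Lambda(\varepsilon).$$

A randomized law attains accuracy $\varepsilon$ in $(2+o(1))\Lambda(\varepsilon)$ rounds with probability $1-o(1)$, uniformly over $\mathsf P_m$. □

## 4 Limits of Smart Charging Control

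The factorial rate cannot be improved, even for identical costs, identical energy demands and two available intervals.

**Theorem 3** (Factorial lower bound) Let $c:=\min\{\kappa,1\}/(48(1+\kappa))$.

(i) For every deterministic law, $t\ge0$ and $N\ge6(t+1)$, some fleet in $\mathsf E$ of size $N$ gives

$$\|\rho(t)-\bar\rho\|\ge q\Big(\frac c{t+1}\Big)^{t+1}.$$

(ii) For every randomized law, $t\ge3$ and $N\ge12(t+1)$, some fleet in $\mathsf E$ of size $N$ gives

$$\|\rho(t)-\bar\rho\|\ge q\,e^{-t\ln t-C't\ln\ln t}$$

with probability at least $1/2$, where $C'$ depends only on $\kappa$.

The vehicles in these fleets differ only in their upper charging limits. □

Curved constraints restore the exponential barrier.

**Theorem 4** (Exponential lower bound) There is $c_0>0$, depending only on $a$ and $q$, such that for every deterministic law and every $t\ge0$, some fleet in $\mathsf C$ with $N=4$ and identical costs gives $\|\rho(t)-\bar\rho\|\ge c_0^{\,t+1}$. □

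**Corollary 1** (Broadcast complexity) For fixed $n$, $a$, $q$, $G$ and $m$, as $\varepsilon\to0$,

$$T(\mathsf S_G,\varepsilon)=(1+o(1))\Lambda(\varepsilon),\qquad T(\mathsf P_m,\varepsilon)=\Theta(\Lambda(\varepsilon)),\qquad T(\mathsf C,\varepsilon)=\Theta(\ln(1/\varepsilon)).$$

Moreover, uniformly over $N\ge1$ and all sufficiently small $\varepsilon$,

$$T(\mathsf S_G,N,\varepsilon)=\Theta\big(\min\{N,\Lambda(\varepsilon)\}\big).$$

□

*Remark 2* The bound on the number of inequalities is essential. In Theorem 4, replace each constraint set by the convex hull of its first $t$ responses and its equilibrium response. The observations and the equilibrium are unchanged, so polytopes with at most $t+1$ vertices give the same lower bound. □

## 5 Illustrative Example: Rate Limits and an Energy Demand

The constants from Lemma 2 can be exponential in the number of constraints. For the class $\mathsf E$, which allows unavailable intervals and vehicle-to-grid operation, they can be made polynomial.

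In this class, kinks occur when one price crosses a shifted average of other prices. We therefore need a direction in which no entry is an average of other entries. Such non-averaging sets can be obtained from a parabola, as in Bosznay's construction [18].

**Proposition 2** Fleets in $\mathsf E$ are $3n^2$-piecewise affine, with $\beta(v,\theta)=0$ for

$$v\propto(2n^3j+j^2)_{j=1}^n,\qquad\theta=\frac1{36\,n^{9/2}}.$$

Hence Theorem 1(i) and (iii) hold on $\mathsf E$ with $K=O\big(n^{13/2}L(n+L\ln(nL))\big)$, where $L=1+\kappa$. □

This constant is large, and the analysis assumes exact measurements. Our results identify the limit of the information structure at high accuracy. We do not claim a gain at the tolerance $10^{-3}$ used in the simulations of [1].

## 6 Conclusion

For quadratic agents with general convex constraints, exponential convergence is the best type of guarantee for deterministic control. With a bounded number of linear constraints per agent, the optimal population-independent error is $e^{-\Theta(t\ln t)}$. For isotropic costs and a common constraint matrix, the constant in this exponent is exactly one.

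## 7 Outlook: Joint Constraints

The factorial rate does not extend to the equilibrium price under the joint constraints of [1, Sect. 6.6] without a further assumption.

Consider one vehicle with $Q=qI$ and schedule $(1+z,1-z)$, $|z|\le w$. Let $x$ be the second minus the first component of the price deviation from $\rho^\circ$, including any congestion charge, divided by $2q$. A suitable linear cost gives the response $z=\operatorname{clip}(x-\vartheta,-w,w)$, with $\vartheta<0$ private. Impose the joint constraint $z\le0$. Without a charge, equilibrium would require $x=-\kappa z\ge0$, which forces $z>0$. Hence the constraint is active, and $x=\vartheta$ at equilibrium.

Now let $w=2^{-t-3}$, and let $\vartheta$ range over the midpoints of $2^{t+2}$ equal subintervals of $[-1,0]$. If $k$ candidates remain, every broadcast admits an answer $z=\pm w$ that leaves at least $(k-1)/2$ of them. At least two survive $t$ rounds, so every deterministic law can err by $2^{-t-3}$ in $x$.

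It remains open which regularity conditions on the joint constraints restore the factorial rate. So does the leading constant for $\mathsf P_m$, which we have only located between 1 and 3.

## Appendix

### Proof of Lemma 1

Adding the optimality conditions at two prices $x,x'$ gives

$$(u^i(x)-u^i(x'))^\top(x'-x)\ge q\|u^i(x)-u^i(x')\|^2 .$$

Hence $-au^i$ is monotone and $\kappa$-Lipschitz. Expanding the square shows that $\mathrm{Id}+\frac a{L-1}u^i$ is nonexpansive, because $a/(L-1)\le q$. Therefore

$$\mathrm{Id}-\frac FL=\frac{\rho^\circ}L+\frac{L-1}L\Big(\mathrm{Id}+\frac a{L-1}\mathcal A\Big)$$

is a contraction with constant $1-1/L$. This gives existence, uniqueness and (2). Finally, $F$ is 1-strongly monotone and $L$-Lipschitz, which gives (1). ∎

### Proof of Lemma 2

Drop the agent index and write $\mathcal U=\{y\mid Gy\le h\}$. For each set $S$ of linearly independent rows, possibly empty, define

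$$\lambda_S(\rho):=-(G_SQ^{-1}G_S^\top)^{-1}\big(h_S+G_SQ^{-1}(\rho+c)\big),$$

$$y_S(\rho):=-Q^{-1}\big(\rho+c+G_S^\top\lambda_S(\rho)\big).$$

The piece of $S$ is given by the $m$ inequalities $\lambda_S(\rho)\ge0$ and $G_jy_S(\rho)\le h_j$ for $j\notin S$. We discard empty pieces and inequalities with zero linear part. On its piece, $y_S$ satisfies the KKT conditions and thus equals the response. By the conic Carathéodory theorem, every price admits a KKT multiplier supported on independent rows. Hence these pieces, at most $2^m$ in number, cover $\mathbb R^n$.

If $Q=q^iI$ and $G$ is common, the unit normals do not depend on $q^i$, $c$ or $h$. They belong to a finite set determined by $G$. Choose $v$ orthogonal to none of them, and then $\theta$ small enough. ∎

### Proof of Proposition 1

We may assume that no zero residual has yet been observed. For a completed epoch, let $s_*$ be the radius $r_k$ of its last accepted round, or $r$ if there is none. Let $r'$ be the initial radius of the next epoch.

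**Step 1: progress.** By (1), (2) and the choice of $p$, centering ends with $\|x-\bar\rho\|\le\theta r$. Thus

$$\|y_0-\bar\rho-rv\|\le\theta r,\qquad\|F(y_0)\|\le2Lr .\tag{5}$$

The restart price therefore has residual norm at most $2Ls_*$, and

$$r'\le2L\tau s_*\le s_*/48 .\tag{6}$$

So the radius never increases, and each accepted round multiplies it by $\delta$.

The probing prices are within $3r$ of $\bar\rho$. By (1) and (3), every $y_k$ with $k\ge1$ is within $7Lr_{k-1}$ of $\bar\rho$, whether accepted or not. The centering prices of the next epoch are within $2Ls_*$, and those of the first epoch are within $\|F(\rho(0))\|$. Since $7L\tau\le1$,

$$\|\rho(t)-\bar\rho\|\le\delta^{j(t)}\|F(\rho(0))\|,\tag{7}$$

where $j(t)$ is the number of accepted rounds before round $t$. This step does not use transversality, and remains valid if $v$ changes between epochs.

**Step 2: accuracy of the linear model.** For each agent, fix fewer than $M$ *breakpoints* in $(0,\infty)$ that split the ray $\{\bar\rho+sv\mid s\ge0\}$ into segments, each contained in one piece. In an epoch with radius $r$, let $b_i$ be the largest breakpoint of agent $i$ below $3r$, or $0$ if there is none. Define the nonincreasing function

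$$\mu(s):=\frac1N\sum_{i=1}^N\min\Big\{1,\frac{2b_i}s\Big\},\qquad0<s\le r,$$

and write $\beta:=\beta(v,\theta)$. We claim that

$$\|F(\bar\rho+z)-Bz\|\le4\kappa s\big(\mu(s)+\sqrt n\,\theta\beta\big)\quad\text{if }\|z-sv\|\le\theta s,\tag{8}$$

$$w^\top Bw\ge\big(1-\kappa\sqrt n\,(\mu(r)+\beta)\big)\|w\|^2\quad\text{for all }w.\tag{9}$$

Put $g_i(z):=a(u^i(\bar\rho)-u^i(\bar\rho+z))$, so that $F(\bar\rho+z)=z+\frac1N\sum_ig_i(z)$. Let $B_i$ be the matrix obtained by applying the difference quotients of the probing step to $g_i(\cdot-\bar\rho)$. Then

$$B=I+\frac1N\sum_iB_i,\qquad\|B_iv\|\le\kappa,\qquad\|B_i\|\le\kappa\sqrt n .$$

Fix $z$ as in (8). There are three kinds of agents.

*(a) $b_i>s/2$.* Since $\theta\sqrt n\le1$,

$$\|g_i(z)-B_iz\|\le2\kappa s+\kappa s+\kappa\sqrt n\,\theta s\le4\kappa s .$$

*(b) $b_i\le s/2$, not transversal.* For $s'\in[b_i,3r]$ we have $g_i(s'v)=h+s'f$, with $\|f\|\le\kappa$. Evaluating at $s'=b_i$ gives $\|h\|\le2\kappa b_i$. By (5), $\|B_iv-f\|\le2\kappa\theta$. The identity

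$$g_i(z)-B_iz=\big(g_i(z)-g_i(sv)\big)+h+s(f-B_iv)-B_i(z-sv)$$

then yields $\|g_i(z)-B_iz\|\le2\kappa b_i+4\kappa\sqrt n\,\theta s$.

*(c) $b_i\le s/2$, transversal.* One piece contains $\bar\rho+s'v$ for all $s'\in[b_i,3r]$. The slack of each of its inequalities is affine in $s'$, is nonnegative at both endpoints, and has slope of modulus at least $4\theta$. Hence the piece contains the ball around $\bar\rho+s'v$ of radius $4\theta\min\{s'-b_i,3r-s'\}$.

Taking $s'=s$, $r$ and $2r$, we see that the piece contains $\bar\rho+z$ and all probing prices. Thus $B_i$ is exactly the linear part of $g_i$ on this piece, and $g_i(z)-B_iz=h$, with $\|h\|\le2\kappa b_i$ as in (b). Since the piece has interior points and $g_i$ is monotone, $w^\top B_iw\ge0$ for all $w$.

Averaging the three bounds proves (8). For $s=r$, the agents of kinds (a) and (b) form a fraction at most $\mu(r)+\beta$, which proves (9).

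By (3),

$$y_k-\bar\rho-r_kv=-B^{-1}\big(F(y_{k-1})-B(y_{k-1}-\bar\rho)\big).$$

Hence, whenever $\|B^{-1}\|\le2$ and $\|y_{k-1}-\bar\rho-r_{k-1}v\|\le\theta r_{k-1}$,

$$\|y_k-\bar\rho-r_kv\|\le8\kappa r_{k-1}\big(\mu(r_{k-1})+\sqrt n\,\theta\beta\big).\tag{10}$$

**Step 3: every completed epoch is caused by kinks.** Under the hypothesis of (i), each completed epoch satisfies

$$\mu(s_*)>\frac{\theta\delta}{16L}.\tag{11}$$

Suppose otherwise. Then $\kappa\sqrt n(\mu(r)+\beta)\le\delta/8$, so by (9) the singular value test is passed. Starting from (5), induction with (10) gives $\|y_k-\bar\rho-r_kv\|\le\theta r_k$ for every $k$ with $r_{k-1}\ge s_*$. This includes the rejected index. For that index, (1) gives $\|F(y_k)\|\le2Lr_k$, a contradiction.

**Step 4: each kink has bounded total effect.** Consider the first $E$ completed epochs, and mark their quantities by a superscript $e$. A breakpoint $b$ of an agent can contribute to $N\mu^e(s_*^e)$ only if $b<3r^e$, and then it contributes at most $\min\{1,2b/s_*^e\}$.

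Let $e^\dagger$ be the last of these epochs with $b<3r^{e^\dagger}$. For $e<e^\dagger$, (6) gives $b<3\cdot48^{-(e^\dagger-e)}s_*^e$. The total contribution of $b$ is therefore at most $1+6/47<2$. There are fewer than $MN$ breakpoints, so

$$\sum_{e=1}^E\mu^e(s_*^e)\le2M .$$

With (11), this gives $E\le32LM/(\theta\delta)$. Hence at most $W(1+32LM/(\theta\delta))\le K/\delta$ rounds are not accepted, and (4) follows from (7).

**Step 5: finite termination.** Let $\delta=\beta=0$. We claim that every completed epoch has a breakpoint in $[3r',3r)$.

Otherwise all $b_i<3r'$, so $r\mu(r)\le6r'$. By (6), $\mu(r)\le12L\tau=\theta/(8L)$, and the singular value test is passed by (9). The restart rule gives $r'\le\tau\|F(y_1)\|$. Then (1) and (10) yield

$$\|F(y_1)\|\le8L\kappa r\mu(r)\le48L\kappa\tau\|F(y_1)\|\le\tfrac12\|F(y_1)\| .$$

So $F(y_1)=0$, and the algorithm would have stopped. This proves the claim.

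The intervals $[3r',3r)$ of different epochs are disjoint, so at most $MN$ epochs are completed. Each epoch has at most $W$ rounds, and $(MN+1)W\le KN$. ∎

### Proof of Theorem 1

Take $M,v,\theta$ from Lemma 2 and $L=1+\kappa$. Part (iii) is Proposition 1(ii). For (i), choose $\delta=K\ln t/t$. Since $1/\delta\le t$, the factor in (4) is $\delta^{t-t/\ln t}\le(e\delta)^t$.

For (ii), use phases $j=1,2,\dots$ of $2^j$ rounds. Phase $j$ runs Algorithm 1 afresh from the price with least residual norm so far, with

$$L_j=j+1,\qquad\delta_j=\min\{1/2,\ j^42^{-j}\}.$$

The corresponding constant is $K_j=O(j^2\ln j)$. For all $j\ge j_0(G,\kappa)$ we thus have $L_j\ge1+\kappa$, $\delta_j=j^42^{-j}$ and $K_j/\delta_j\le2^j/j$. Phase $j_0$ starts with residual norm at most $\|F(\rho(0))\|$.

Consider round $t_j\in\{0,\dots,2^j-1\}$ of a phase $j\ge j_0$. By (1) and (4), the logarithm of the residual norm exceeds its value at the start of the phase by at most

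$$\ln(j+1)-t_j(j\ln2-4\ln j)+2^j\ln2 .$$

Let round $t$ belong to phase $j_*\ge j_0$. Sum this bound over $j_0\le j\le j_*$, with $t_j=2^j-1$ for $j<j_*$. We have $j_*\ln2=\ln t+O(1)$ and $\sum_jjt_j=j_*t-O(t)$. The sum is therefore $-t\ln t+O(t\ln\ln t)$, and (1) concludes the proof. ∎

### Proof of Theorem 2

Let $\ell:=\ln(1/\varepsilon)$, $H:=m2^m$, $L:=1+\kappa$ and $\rho(0):=\rho^\circ$. If $v$ is uniform on the unit sphere, then for each unit vector $\omega$,

$$\Pr(|\omega^\top v|\le s)\le\sqrt n\,s .\tag{12}$$

Indeed, for $n\ge3$ the density of $\omega^\top v$ is at most $\sqrt{n/(2\pi)}$. For $n=2$ and $s\le1$, the probability is $\frac2\pi\arcsin s\le s$.

*Randomized law.* Take $\delta=\ell^{-1/2}\ln^2\ell$, $\theta=\delta/\ln\ell$ and one uniform direction $v$. By (12), $\mathbb E\,\beta(v,\theta)\le4\sqrt n\,\theta H$. By Markov's inequality, the hypothesis of Proposition 1(i) fails with probability at most $64nLH/\ln\ell$. When it holds, (4) gives accuracy $\varepsilon$ after

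$$\frac{\ell+O(1)}{\ln(1/\delta)}+O\Big(\frac{\ln(1/\theta)}{\theta\delta}\Big)=(2+o(1))\frac\ell{\ln\ell}$$

rounds.

*Deterministic law.* Take $\delta=\ell^{-1/3}\ln^2\ell$ and $\theta=\delta/(160nLH)$. We claim that there is a list of $V:=\lceil n\theta^{-1}\ln(3/\theta)\rceil$ unit vectors such that, for every unit $\omega$, at most a fraction $10\sqrt n\,\theta$ of them satisfy $|\omega^\top v|<4\theta$.

To see this, draw the vectors independently and uniformly, and fix a $\theta$-net of the sphere with at most $(3/\theta)^n$ points. For a net point $\omega'$, (12) and the Chernoff bound show that more than $10\sqrt n\,\theta V$ vectors satisfy $|\omega'^\top v|\le5\theta$ with probability at most $\exp(-5\sqrt n\,\theta V/3)$. The union bound over the net is less than one, which proves the claim.

For any fleet, the average of $\beta(v,\theta)$ over this list is at most $10\sqrt n\,\theta H=\delta/(16L\sqrt n)$. Hence some listed direction satisfies the hypothesis of Proposition 1(i).

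Run Algorithm 1 with the listed directions in turn, moving on once more than $32LM/(\theta\delta)$ epochs have been completed with the current one. The law never moves past a direction that satisfies the hypothesis. The number of rounds that are not accepted is therefore

$$O\Big(\frac{VW}{\theta\delta}\Big)=O\big(\delta^{-3}\ln^2(1/\delta)\big)=o(\ell/\ln\ell).$$

By (7), $(3+o(1))\ell/\ln\ell$ rounds suffice. ∎

### Proof of Theorem 3

**A scalar problem.** All agents have $Q^i=qI$ and $c^i=-\rho^\circ$. For $-1\le\alpha\le\alpha'\le1$, an agent of *type* $[\alpha,\alpha']$ has the constraints

$$0\le y_1\le1+\alpha',\qquad0\le y_2\le1-\alpha,\qquad y_1+y_2=2,\qquad y_j=0\ \ (j>2).$$

Write $\pi=\rho-\rho^\circ$ and $x=(\pi_2-\pi_1)/(2q)$. The response is $(1+z,1-z,0,\dots,0)$, with $z=\operatorname{clip}(x,\alpha,\alpha')$. A broadcast thus reveals only one value of

$$f(x):=x+\frac\kappa N\sum_iz^i(x).$$

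All slopes of $f$ lie in $[1,L]$, where $L=1+\kappa$. The equilibrium corresponds to the zero $\bar x$ of $f$, and $\|\rho-\bar\rho\|\ge q|x-\bar x|$.

**A hidden tent.** For $[\vartheta-w,\vartheta+w]\subseteq[-1,1]$, form a group of six agents. It has one agent of each of the types $[\vartheta-w,1]$ and $[\vartheta+w,1]$, and two agents of each of the types $[-1,\vartheta]$ and $[-\vartheta,-\vartheta]$. Their values of $z$ sum to

$$2\operatorname{clip}(x,-1,1)+(w-|x-\vartheta|)_+ .$$

Given $D\le N/6$, take $D$ groups, each replicated $\lfloor N/(6D)\rfloor$ times, and give all remaining agents the type $[0,0]$. With $\sigma:=\kappa\lfloor N/(6D)\rfloor/N\ge\kappa/(12D)$, this realizes

$$f(x)=x+2\sigma D\operatorname{clip}(x,-1,1)+\sigma\sum_{k=1}^D(\tilde w_k-|x-\vartheta_k|)_+\tag{13}$$

for any tents supported in $[-1,1]$. Zero widths are allowed.

**A tree of fleets.** Fix an integer $R\ge2$, and set

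$$\lambda:=\frac{\min\{\sigma,1\}}{2RL}\ge\frac{2c}{RD},\qquad w_k:=\lambda^k .$$

To each word $\xi\in\{1,\dots,R\}^k$ with $k\le D$ we assign a function $f_\xi$ of the form (13) with $k$ nonzero tents. It has zero $x_\xi$ and is affine on $I_\xi:=(x_\xi-w_k,x_\xi+w_k)$. The empty word has no tents, and $x_\emptyset=0$. For $j=1,\dots,R$, define

$$f_{\xi j}(x):=f_\xi(x)+\sigma\big(jw_k/R-|x-x_\xi|\big)_+ .$$

Let $A\ge1$ be the slope of $f_\xi$ on $I_\xi$. On $[x_\xi-jw_k/R,\,x_\xi]$, the new function is affine with slope $A+\sigma\le L$. Its zero is

$$x_{\xi j}=x_\xi-j\Delta,\qquad\Delta:=\frac{\sigma w_k}{R(A+\sigma)}\ge2w_{k+1}.$$

The distance from this zero to the left endpoint is $jw_kA/(R(A+\sigma))\ge2w_{k+1}$. Hence $f_{\xi j}$ is affine on $I_{\xi j}$, and $I_{\xi1},\dots,I_{\xi R}$ are disjoint subintervals of $I_\xi$. Consequently,

$$f_{\xi'}=f_\xi\ \text{ outside }I_\xi,\quad\text{for every extension }\xi'\text{ of }\xi.\tag{14}$$

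Let $x(s)$ be the scalar that corresponds to $\rho(s)$. If the fleet has the word $\xi$ of length $D$ and $x(t)\notin I_\xi$, then $\|\rho(t)-\bar\rho\|\ge q\lambda^D$.

**Part (i).** Take $R=2$ and $D=t+1$. In each round $s=0,\dots,t$, append a letter $j$ to the current word $\xi$ such that $x(s)\notin I_{\xi j}$, and answer according to $f_{\xi j}$. By (14), the final fleet is consistent with all the answers. Since $\lambda\ge c/(t+1)$, the bound follows.

**Part (ii).** Take

$$R=\lceil\ln t\rceil+2,\qquad D=\Big\lceil(t+1)\Big(1+\frac2{R-1}\Big)\Big\rceil\le2(t+1).$$

Draw a uniform word $\xi$ of length $D$, and fix the random seed of the law. Denote by $\xi|k$ the prefix of length $k$, and set $I_{\xi|k}:=\emptyset$ for $k>D$. Let $k_s$ be the least $k$ such that none of $x(0),\dots,x(s-1)$ lies in $I_{\xi|k}$. Thus $k_0=0$.

By (14), the event $\{k_s=k\}$, and the value of $x(s)$ on it, depend only on $\xi|k$. Conditionally on this prefix, the remaining letters are uniform. Intervals of equal depth are disjoint, so $x(s)\in I_{\xi|(k+j)}$ has conditional probability at most $R^{-j}$. Therefore

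$$\mathbb E\,(k_{s+1}-k_s-1)_+\le\sum_{j\ge1}R^{-j}=\frac1{R-1}.$$

Sum over $s=0,\dots,t$ and apply Markov's inequality. With probability at least $1/2$ we get $k_{t+1}\le D$, and then $x(t)\notin I_\xi$. Averaging over the seed gives one fixed word with this property. Finally,

$$D\ln(1/\lambda)\le t\ln t+O(t\ln\ln t).$$

∎

### Proof of Theorem 4

**The fleet.** Again let $Q^i=qI$, $c^i=-\rho^\circ$ and $\pi=\rho-\rho^\circ$. Consider a smooth function $\chi$ on $[-\frac14,\frac14]$ with $\chi''\ge\frac12$ and $\chi(s)=s^2/2$ near the endpoints. Then $|\chi'|\le\frac14$ and $|\chi|\le\frac1{32}$. Hence $\chi''(1+2\chi)-(\chi')^2>0$, so $\sqrt{1+2\chi}$ is convex. It follows that

$$\mathcal U(\chi):=\Big\{y\ \Big|\ |y_1|\le\tfrac14,\ \sqrt{1+2\chi(y_1)}\le y_2\le2,\ y_j=0\ (j>2)\Big\}$$

is compact and convex. The four agents have the sets $\mathcal U(\chi_1)$, $\mathcal U(\chi_2)$ and their mirror images under $y_2\mapsto-y_2$.

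When $\pi_2=0$, both agents built on $\chi_j$ choose $y_1$ to minimize $q(y_1^2/2+\chi_j(y_1))+\pi_1y_1$, and their second coordinates cancel. Suppose that $z_1,z_2\in(-\frac14,\frac14)$ solve

$$z_j+\chi_j'(z_j)+\tfrac\kappa2(z_1+z_2)=0,\qquad j=1,2.\tag{15}$$

Then the equilibrium is $\bar\rho=\rho^\circ+\frac a2(z_1+z_2)e_1$.

**Local modifications.** We maintain a solution of (15) and a width $w$ such that $\chi_j''=1$ on $I_j:=[z_j-w,z_j+w]$. Initially $\chi_j(s)=s^2/2$, $z_j=0$ and $w=1/8$.

Fix a smooth function $\varphi$ supported in $[-1,1]$ with $\varphi(s)=-s$ on $[-\frac12,\frac12]$. Fix $\eta\in(0,\frac14]$ with $\eta\|\varphi''\|_\infty\le\frac14$, and set $\zeta:=\kappa/(8+4\kappa)<\frac14$. For $(k_1,k_2)\in\{-2,\dots,2\}^2$, make the replacement

$$\chi_j(s)\leftarrow\chi_j(s)+k_j\eta w^2\varphi\big((s-z_j)/w\big).$$

It preserves $\chi_j''\ge\frac12$ and changes nothing outside $I_j$. Substitution shows that (15) is now solved by

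$$z_j'=z_j+\eta w\big(k_j/2-\zeta(k_1+k_2)\big),\tag{16}$$

where $|z_j'-z_j|\le\eta w$. Set $w':=\zeta\eta w/3$. The new interval $I_j'$ lies in the middle half of $I_j$, where the second derivative is still 1. The construction can therefore be repeated.

**The adversary.** Given a broadcast, we choose $(k_1,k_2)$ so that, after the modification, neither agent built on $\chi_j$ responds with its first coordinate in $I_j'$, for $j=1,2$.

Such a choice exists. The responses of the two agents built on $\chi_1$ depend on $k_1$ only. For fixed $k_1$, the five possible intervals $I_1'$ are disjoint, since by (16) their centers are spaced by $3w'$. These two agents thus exclude at most two values of $k_2$ for each $k_1$, that is, at most 10 pairs. The other two agents also exclude at most 10 pairs, and 25 pairs are available.

All later modifications leave each set unchanged in a neighborhood of the response just given. That response remains a local minimizer, and by convexity the global one. All answers are thus consistent with every later fleet.

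After rounds $0,\dots,t-1$, the price $\rho(t)$ is determined, and $w=(\zeta\eta/3)^t/8$. By (16), the final choices $(k_1,k_2)=\pm(2,2)$ move $\bar\rho_1$ by $\pm2a\eta w/(2+\kappa)$. One of them gives

$$\|\rho(t)-\bar\rho\|\ge\frac{2a\eta w}{2+\kappa}.$$

∎

### Proof of Corollary 1

The upper bounds follow from Theorem 1, Theorem 2 and (2), with $\rho(0)=\rho^\circ$. Theorem 4 gives the lower bound for $\mathsf C$.

For fixed $\eta\in(0,1)$ and small $\varepsilon$, the bound in Theorem 3(i) exceeds $\varepsilon$ whenever $t+1\le(1-\eta)\Lambda(\varepsilon)$. Hence every class $\mathsf X\supseteq\mathsf E$ satisfies

$$T(\mathsf X,N,\varepsilon)\ge\big\lfloor\min\{N/6,\ (1-\eta)\Lambda(\varepsilon)\}\big\rfloor .$$

Also $T(\mathsf X,N,\varepsilon)\ge1$ for small $\varepsilon$, because fleets with two different prescribed schedules have different equilibria. These two inequalities give the remaining lower bounds. ∎

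### Proof of Proposition 2

Drop the agent index on $c,l,h$ and $\gamma$, and call $j$ *flexible* if $l_j<h_j$. If no index is flexible, the response is constant. Otherwise,

$$u_j(\rho)=\operatorname{clip}\big((\nu-\rho_j-c_j)/q^i,\ l_j,\ h_j\big),$$

where the scalar $\nu$ is such that the entries sum to $\gamma$.

A *pattern* declares each flexible index to be at its lower bound, at its upper bound, or free, with a nonempty free set $S$. For a given pattern, the energy constraint yields $\nu=\mathbf 1_S^\top\rho/|S|+\text{const}$. The prices that satisfy the closed inequalities of the pattern form a piece, and its normals are proportional to $\mathbf 1_S/|S|-e_j$ with $S\ne\{j\}$.

Consider a line $s\mapsto\rho(s)$. In the $(s,\nu)$ plane, each flexible index is free on a strip bounded by two lines. These lines, at most $2n$ in number, cut the plane into at most $2n^2+n+1\le3n^2$ open cells.

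For fixed $s$, the total charge is constant in $\nu$ outside the strips. We can therefore choose a valid $\nu$ such that $(s,\nu)$ lies in a closed strip. This point is in the closure of an open cell contained in that strip, and $\rho(s)$ belongs to the piece of that cell's pattern. Thus at most $3n^2$ pieces cover the line.

Now let $z_j:=2n^3j+j^2$. For nonempty $S\ne\{j\}$,

$$\sum_{k\in S}(z_k-z_j)=(2n^3+2j)\sum_{k\in S}(k-j)+\sum_{k\in S}(k-j)^2 .$$

If the first sum on the right is nonzero, the total has modulus at least $n^3$. If it is zero, the total is at least $|S\setminus\{j\}|\ge|S|/2$. In both cases,

$$\big|(\mathbf 1_S/|S|-e_j)^\top z\big|\ge\tfrac12 .$$

Since $\|\mathbf 1_S/|S|-e_j\|\le\sqrt2$ and $\|z\|\le3n^{9/2}$, every unit normal satisfies $|\omega^\top v|\ge1/(9n^{9/2})=4\theta$. Substituting in $K=33WLM/\theta$ gives the stated constant. ∎
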